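# A Short Proof of an Error Bound for a Latent Time Series in Nonparametric Panel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linton, Nielsen and Nielsen (2009) estimate a latent time series and a smooth covariate effect from a panel by integrated local linear least squares. Their main theorem states that, under regularity and bandwidth conditions, the total squared error of the estimated series tends to zero as its length grows. We prove this theorem by inserting two test vectors into the normal equations. For $T$ periods of comparable size, $N$ observations and bandwidths of order $h$, the proof gives the rate $Th^4+T^2/(Nh)$ under their regularity conditions whenever $Nh/(T\log N)\to\infty$. For fixed $T$ and a square integrable weight function, the same equations give a corrected form of their central limit theorem for the series.

*Keywords and Phrases:* Latent Time Series; Least Squares; Local Linear Smoothing; Panel Data

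*AMS subject classification:* 62G08, 62G20.

## 1 Introduction

The time effects in a long panel are often estimated first and then modelled as if they had been observed. To justify this, one needs to control the estimation error over the whole sample path. Hansen, Nielsen and Nielsen (2004) use the condition

$$\sum_{t=2}^T(\hat\theta_t-\theta_t)^2\xrightarrow{P}0. \tag{1}$$

Linton, Nielsen and Nielsen (2009), henceforth LNN, consider a panel that also contains a nonparametric covariate effect. Their main result, Theorem 3, asserts (1) for a kernel estimator, with no restriction on the dynamics of $\theta_t$. Their argument eliminates the regression function and expands the entries of the resulting $(T-1)\times(T-1)$ system. It then bounds the smallest eigenvalue and treats the bias and noise of the profiled score separately. We know of no other proof. All our references to LNN are to the discussion paper version.

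In this paper we leave the regression function in the least squares problem. Testing the normal equations against the estimation error bounds the error in the fitted values. Testing them against the indicator of the first period turns this into a bound for each time effect. These two steps form Lemma 2, which is deterministic and takes a few lines. The probabilistic input, Lemma 1, concerns ordinary kernel averages within single periods. The proof needs no matrix inverse and no asymptotic expansion. It also gives (1) under weaker conditions, and it avoids a step of the original argument where a power of $T$ is lost.

Several ingredients are familiar. The view of kernel estimators as Hilbert space projections comes from Mammen, Linton and Nielsen (1999) and Mammen, Marron, Turlach and Wand (2001). The closest use of it that we know is by Hiabu, Mammen and Meyer (2022), who simplify the theory of local linear backfitting with a fixed number of components. Our first test is the usual basic inequality for least squares, see van de Geer (2000). The grid argument in Lemma 1 is standard, see for example Hansen (2008). In related models, Mammen, Støve and Tjøstheim (2009) study additive panels, Park, Mammen, Härdle and Borak (2009) justify inference from estimated semiparametric factors, and Jochmans and Weidner (2019) relate the accuracy of fixed effects to eigenvalues of the design. Our contribution is the reduction in Lemma 2, whose constants do not depend on $T$.

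Sections 2 and 3 set out the model and the estimator. Section 4 gives the assumptions and the supplementary result for fixed $T$. Section 5 states the main theorem, and section 6 concludes. The proofs are in the appendix, where the main theorem uses only A.1 and A.3.

## 2 Model

The observations satisfy

$$Y_{it}=\theta_t+g(X_{it})+u_{it},\qquad i=1,\dots,n_t,\quad t=1,\dots,T, \tag{2}$$

where $X_{it}$ is scalar, $T\ge2$, and the level is fixed by $\theta_1=0$. The series $(\theta_t)$ cancels from the estimation error, so nothing else is assumed about it.

Put $N=\sum_t n_t$ and $n=N/T$. Limits are taken as $N\to\infty$, and $T$ may depend on $N$. The letters $c$ and $C$ denote positive constants that may change between occurrences but do not depend on $N$, $T$, $t$ or $x$.

## 3 Estimation

Let $K$ be a kernel, let $h_1,\dots,h_T$ be bandwidths of common order $h$, and let $\nu$ be a probability measure. Write $K_{it}(x)=K((X_{it}-x)/h_t)$. The estimator $(\hat\theta,\hat g,\hat g')$ of LNN minimizes

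$$\int\sum_{t=1}^T\sum_{i=1}^{n_t}\big(Y_{it}-a_t-\alpha_0(x)-\alpha_1(x)(X_{it}-x)\big)^2K_{it}(x)\,d\nu(x) \tag{3}$$

over $a\in\mathbb R^T$ with $a_1=0$ and over functions $\alpha_0,\alpha_1$. Their closed form results from minimizing over the functions first.

We rewrite (3) in terms of deviations from the truth. Let

$$z_{it}(x)=\big(1,\,(X_{it}-x)/h\big)^\top,\qquad r_{it}(x)=u_{it}+g(X_{it})-g(x)-g'(x)(X_{it}-x),$$

and define for each period a $2\times2$ matrix and a 2-vector, both functions of $x$:

$$S_t=\frac1{nh}\sum_{i=1}^{n_t}K_{it}z_{it}z_{it}^\top,\qquad R_t=\frac1{nh}\sum_{i=1}^{n_t}K_{it}z_{it}r_{it}. \tag{4}$$

With $e=(1,0)^\top$, put

$$\delta_t=a_t-\theta_t,\qquad \gamma=\big(\alpha_0-g,\;h(\alpha_1-g')\big)^\top,\qquad p_t=\delta_te+\gamma .$$

The residual in (3) is $r_{it}-z_{it}^\top p_t$. Hence, up to an additive constant and the factor $nh$, the criterion equals

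$$\sum_{t=1}^T\big(\langle p_t,S_tp_t\rangle-2\langle p_t,R_t\rangle\big). \tag{5}$$

Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\nu;\mathbb R^2)$. We write $\|\cdot\|$ for its norm, so that $\|e\|=1$, and $|\cdot|$ for the Euclidean norm.

The vector $p=(p_1,\dots,p_T)$ ranges over the closed subspace

$$\mathcal V=\{p\in L^2(\nu;\mathbb R^2)^T:\ \text{each } p_t-p_1\text{ is a constant multiple of }e\}.$$

It determines the parameters through $\gamma=p_1$ and $\delta_te=p_t-p_1$.

## 4 Asymptotic results

### 4.1 Regularity conditions

ASSUMPTION A.

1. *The covariates are independent and have density $f_t$ in period $t$. The errors are $u_{it}=\sigma_t(X_{it})\epsilon_{it}$, for an i.i.d. array $(\epsilon_{it})$ that is independent of the covariates and has $E\epsilon_{it}=0$, $E\epsilon_{it}^2=1$.*
2. *The probability measure $\nu$ has a density $\omega$, and its support $\mathcal X$ is compact.*
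3. *Near $\mathcal X$, the function $g$ has a Lipschitz second derivative. The families $(f_t)$ and $(\sigma_t^2)$ are equicontinuous at each point of $\mathcal X$, and $\inf_t\inf_{\mathcal X}f_t>0$.*
4. *The kernel $K$ is a symmetric, compactly supported, Lipschitz probability density. We write $\mu_2=\int w^2K(w)\,dw$.*
5. *$T$ is fixed and $n_t/N\to\lambda_t>0$ for each $t$.*
6. *$h\to0$ and $\max_{t\le T}|h_t/h-b_t|\to0$, where $c\le b_t\le C$.*

This is Assumption A of LNN without the requirements that $\sigma_t^2>0$ and $Nh^5\to0$. We have spelled out two conventions on which their expansions (15) and (20) rely. Smoothness on $\mathcal X$ refers also to nearby points, since the kernel windows extend beyond $\mathcal X$. The comparison of bandwidths is uniform in $t$. As in LNN, the functions $g$, $f_t$ and $\sigma_t$ do not change with $N$.

### 4.2 A fixed number of periods

Let $\Delta=\operatorname{diag}(n_2,\dots,n_T)$ and $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_T)$. On $\mathcal X$ put

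$$v_t=\lambda_tb_tf_t,\qquad J_{ts}=1\{t=s\}-\frac{v_t}{v_1+\dots+v_T}.$$

For $t,t'\in\{2,\dots,T\}$ define

$$\Gamma_{tt'}=\int J_{tt'}v_{t'}\,d\nu,\qquad m_t=\frac{\mu_2}2\int g''\sum_{s=1}^TJ_{ts}v_sb_s^2\,d\nu,$$

$$\Sigma_{tt'}=\sum_{s=1}^T\lambda_sb_s^2\int J_{ts}J_{t's}\sigma_s^2f_s\,\omega^2\,dx.$$

The matrix $\Gamma$ is positive definite. Indeed, its quadratic form at $(a_2,\dots,a_T)$ is $\int\sum_{s=1}^Tv_s(a_s-\bar a)^2d\nu$, where $a_1=0$ and $\bar a=\sum_sv_sa_s/\sum_sv_s$.

**Theorem 1** *Suppose that A1–A6 hold, that $\int\omega^2dx<\infty$, and that $Nh/\log N\to\infty$. Then there are vectors $\beta_N=h^2\Gamma^{-1}m+o_P(h^2)$, depending on the data only through the covariates, such that for $\theta=(\theta_2,\dots,\theta_T)^\top$*

$$\Delta^{1/2}(\hat\theta-\theta-\beta_N)\xrightarrow{\mathcal D}\mathcal N\big(0,\ \Lambda^{1/2}\Gamma^{-1}\Sigma\Gamma^{-1}\Lambda^{1/2}\big). \tag{6}$$

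*The term $\beta_N$ may be omitted in either of the following cases:*

*(i) $Nh^4\to0$;*

*(ii) $Nh^5\to0$, the bandwidths $h_t$ are equal, and the $f_t$ are Lipschitz near $\mathcal X$.*

This corresponds to Theorem 1 of LNN. The two conditions added to Assumption A are implicit there: the first makes their limiting variance finite, and the second is invoked in the proof of their Lemma 1. When all $b_t$ equal $b$, their matrices are $\Phi=b^{-1}\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$ and $\Xi=b^{-2}\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$. Their variance $\Phi^{-1}\Xi\Phi^{-1}$ then agrees with (6).

For unequal bandwidths their statement, which assumes $Nh^5\to0$ and has no bias term, needs correction. Take $T=2$, $n_1=n_2$, covariates uniform on $[-1,1]$, $\sigma_t=1$ and $g(x)=x^2$. Let $\omega=1$ on $[-\frac12,\frac12]$, $h_1=h$ and $h_2=2h$. Then $\Gamma=1/6$, $\Sigma=2/9$ and $m=\mu_2/2$. The variance in (6) is 4, whereas their formula gives 6. Moreover $\beta_N=3\mu_2h^2+o_P(h^2)$. With $h=N^{-2/9}$ all their assumptions hold, but $\sqrt{n_2}(\hat\theta_2-\theta_2)\to\infty$ in probability.

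## 5 Time series analysis

We now let $T$ grow and replace A5 by the following.

ASSUMPTION B.

1. *For large $N$, $c\le n_t/n\le C$ for all $t\le T$.*
2. *The pooled error variance $\sum_{t=1}^T(n_t/N)\int\sigma_t^2f_t\,dx$ is bounded.*

The first condition follows from B1 of LNN, and the second is their B3. Their B2, on the convergence of the pooled density, is not needed.

**Theorem 2** *Suppose that A1–A4, A6 and B1–B2 hold.*

*(a) If $Nh/(T\log N)\to\infty$, then (3) has a unique minimizer with probability tending to one, and*

$$\sum_{t=2}^T(\hat\theta_t-\theta_t)^2=O_P\Big(Th^4+\frac{T^2}{Nh}\Big). \tag{7}$$

*(b) If $Th^2\to0$ and $T/(\sqrt Nh)\to0$, then (1) holds.*

Part (b) contains Theorem 3 of LNN, and part (a) covers longer panels. The conditions in (b) force $T=o(n^{1/2})$, because $T^2/n=Th^2\cdot T^2/(Nh^2)$. With $h=n^{-1/5}$, part (a) gives (1) whenever $T=o(n^{4/5})$. The proof uses independence only within periods.

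REMARK. LNN bound the error through the smallest eigenvalue $\zeta_N$ of the matrix of the profiled criterion. The choice $\delta=(0,1,\dots,1)$, $\gamma=-e$ gives $p=(-e,0,\dots,0)$, so

$$\zeta_N\le \frac{nh\,\langle e,S_1e\rangle}{T-1}=O_P(Nh/T^2).$$

Their display (23) normalizes by $Nh/T$, which leaves a factor of order $T^2$ unaccounted for in the squared error. The small eigenvalue arises because the first period alone fixes the level of the series. The second test vector in Lemma 2 deals with exactly this direction.

## 6 Conclusions

Once each period has a well conditioned local design, the total error of the estimated series is controlled by the kernel averages $R_t$. The reference period is counted about $T$ times and each other period once. Under the assumptions of Theorem 2, a second moment calculation then gives the rate (7). The limiting form of the design matrices is needed only for the distribution theory.

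## A Appendix

### A.1 Lemmas

By A3 and compactness, we can choose $\eta>0$ so that on every window $[x-\eta,x+\eta]$ with $x\in\mathcal X$, each $\sigma_t^2$ oscillates by at most 1 and each $f_t$ by at most $\frac12\inf_s\inf_{\mathcal X}f_s$. Let $\mathcal X_\eta$ be the union of these windows, with $\eta$ small enough that $g''$ is Lipschitz there. Put $\bar\sigma_t^2=\sup_{\mathcal X_\eta}\sigma_t^2$, which is finite. Then

$$c\le f_t\le C\ \text{ on }\mathcal X_\eta,\qquad \bar\sigma_t^2\le1+C\int\sigma_t^2f_t\,dx, \tag{8}$$

where the two upper bounds follow by integrating $f_t$ and $\sigma_t^2f_t$ over a window.

For $x\in\mathcal X$ and large $N$, the event $K_{it}(x)\ne0$ implies $|X_{it}-x|\le Ch\le\eta$. It therefore has probability at most $Ch$, and on it $|z_{it}|\le C$ and $|r_{it}-u_{it}|\le Ch^2$.

**Lemma 1** *Suppose that A1–A4, A6 and B1 hold and that $nh/\log N\to\infty$.*

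*(a) For large $N$ and all $t\le T$, $\ E\|R_t\|^2\le C\big(h^4+\bar\sigma_t^2/(nh)\big)$.*

*(b) We have $\max_t\sup_{\mathcal X}|S_t-ES_t|=O_P\big(\sqrt{\log N/(nh)}\big)$. There are constants $\kappa_0,\kappa_1>0$ such that, with probability tending to one,*

$$\kappa_0I\le S_t(x)\le\kappa_1I\qquad\text{for all }t\le T,\ x\in\mathcal X. \tag{9}$$

**Proof of Lemma 1.** (a) The $n_t$ summands $K_{it}z_{it}r_{it}$ in (4) are independent. Each has mean of norm at most $Ch^3$ and second moment at most $Ch(\bar\sigma_t^2+h^4)$. So $E|R_t(x)|^2\le Ch^4+C(\bar\sigma_t^2+h^4)/(nh)$. Integrate over $x$ and use $nh\ge1$.

(b) Each entry of $nhS_t(x)$ is a sum of independent, uniformly bounded terms whose variances total at most $Cnh$. Bernstein's inequality states that independent centred variables with $|\xi_i|\le M$ satisfy

$$P\Big(\Big|\sum_i\xi_i\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_iE\xi_i^2+2My/3}\Big).$$

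Hence $P(|S_t(x)-ES_t(x)|>\varepsilon)\le C\exp(-cnh\varepsilon^2)$ for $0<\varepsilon\le1$.

Both $S_t$ and $ES_t$ are Lipschitz in $x$ with constant $C/h^2\le CN^2$. Up to an error $C/N$, it therefore suffices to consider a net of $O(N^3)$ points of $\mathcal X$. Take $\varepsilon=L\sqrt{\log N/(nh)}$. The union bound over the net and the $T\le N$ periods is $O(N^{4-cL^2})$, which tends to zero for large $L$. This proves the first claim.

Finally, with $\rho_t=h_t/h$,

$$ES_t(x)=\frac{n_t\rho_t}{n}\int\begin{pmatrix}1&\rho_tw\\ \rho_tw&\rho_t^2w^2\end{pmatrix}K(w)f_t(x+h_tw)\,dw. \tag{10}$$

The integrand is positive semidefinite. By (8), $ES_t(x)$ thus lies between two fixed positive multiples of $\operatorname{diag}(1,\mu_2\rho_t^2)$, and (9) follows. ∎

**Lemma 2** *If (9) holds, then (5) has a unique minimizer in $\mathcal V$, and*

$$\sum_{t=2}^T(\hat\theta_t-\theta_t)^2\le\frac{2\kappa_1^2}{\kappa_0^4}\sum_{t=1}^T\|R_t\|^2+\frac{2T}{\kappa_0^2}\|R_1\|^2 .$$

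**Proof of Lemma 2.** By (9), $\sum_t\langle q_t,S_tp_t\rangle$ is an equivalent inner product on the Hilbert space $\mathcal V$. So (5) has a unique minimizer $p$, characterized by the normal equations

$$\sum_{t=1}^T\langle q_t,\,S_tp_t-R_t\rangle=0\qquad\text{for all }q\in\mathcal V. \tag{11}$$

First take $q=p$. Then $\kappa_0\sum_t\|p_t\|^2\le\sum_t\langle p_t,R_t\rangle$, so by Cauchy–Schwarz

$$\sum_t\|p_t\|^2\le\kappa_0^{-2}\sum_t\|R_t\|^2. \tag{12}$$

Next take $q=(e,0,\dots,0)\in\mathcal V$, which gives $\langle e,S_1p_1-R_1\rangle=0$. For any $t$ we may substitute $p_1=p_t-\delta_te$, where $\delta_t=\hat\theta_t-\theta_t$. This yields $\delta_t\langle e,S_1e\rangle=\langle e,S_1p_t-R_1\rangle$, and hence

$$\kappa_0|\delta_t|\le\kappa_1\|p_t\|+\|R_1\|.$$

Square, sum over $t$, and apply (12). ∎

### A.2 Proof of Theorem 1

Assumption A5 implies B1, so we may work on the event (9), which depends only on the covariates. Since $T$ is fixed, we may also replace $n$ by $N$ in (4). This does not affect (11).

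Put $v_s^0=(n_s/N)\rho_sf_s$, and define $J^0_{ts}$ like $J_{ts}$ with $v^0$ in place of $v$. These converge uniformly on $\mathcal X$ to $v_s$ and $J_{ts}$. By Lemma 1(b) and (10),

$$\varepsilon_N:=h+\max_s\sup_{\mathcal X}\big|S_s-v_s^0\operatorname{diag}(1,\mu_2\rho_s^2)\big|=o_P(1).$$

If the $f_s$ are Lipschitz, then $\varepsilon_N=O_P\big(h+\sqrt{\log N/(Nh)}\big)$.

For each $t\ge2$, insert in (11) the vector $(q_{t1},\dots,q_{tT})\in\mathcal V$ given by

$$q_{ts}=1\{t=s\}e-(S_1+\dots+S_T)^{-1}S_te .$$

Since $\sum_sS_sq_{ts}=0$, the function $\gamma$ drops out, leaving

$$\sum_{s=2}^T\langle q_{ts},S_se\rangle\,\delta_s=\sum_{s=1}^T\langle q_{ts},R_s\rangle. \tag{13}$$

Uniformly on $\mathcal X$ we have $q_{ts}=J_{ts}^0e+O_P(\varepsilon_N)$. So the coefficient matrix $\Gamma_N$ in (13) tends to $\Gamma$ in probability. Write $R_s=R_s^g+R_s^u$ for the contributions of the Taylor remainders and of the errors, and set

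$$\beta_N=\Gamma_N^{-1}\Big(\sum_s\langle q_{ts},R_s^g\rangle\Big)_{t=2,\dots,T}.$$

*The bias.* By Taylor's theorem and (9), $R_s^g=O_P(h^2)$ and $e^\top R_s^g=\frac12h^2g''\,(S_s)_{22}+O_P(h^3)$, uniformly on $\mathcal X$. Therefore

$$\sum_s\langle q_{ts},R_s^g\rangle=\frac{\mu_2h^2}2\int g''\sum_sJ_{ts}^0v_s^0\rho_s^2\,d\nu+O_P(h^2\varepsilon_N).$$

This gives $\beta_N=h^2\Gamma^{-1}m+o_P(h^2)$, so $\sqrt N\beta_N=o_P(1)$ in case (i). In case (ii) the integral vanishes, because the $\rho_s$ are equal and $\sum_sJ^0_{ts}v_s^0=0$. Then

$$\sqrt N\beta_N=O_P\big(\sqrt{Nh^6}+\sqrt{h^3\log N}\big)=o_P(1).$$

*The noise.* For a bounded $\varphi:\mathcal X\to\mathbb R^2$ depending only on the covariates,

$$\sqrt N\langle\varphi,R_s^u\rangle=\frac1{\sqrt N}\sum_{i=1}^{n_s}u_{is}\,\frac1h\int K_{is}\,\varphi^\top z_{is}\,\omega\,dx. \tag{14}$$

By Cauchy–Schwarz and $\int K_{is}\,dx=h_s$, the second moment of (14) given the covariates is at most

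$$C\int(S_s)_{11}|\varphi|^2\omega^2dx\le C\sup_{\mathcal X}|\varphi|^2.$$

Taking $\varphi=q_{ts}-J_{ts}e$ shows that we may replace $q_{ts}$ by $J_{ts}e$ at a cost of $o_P(1)$.

Let $\psi=J_{ts}\omega$, extended by zero outside $\mathcal X$. For $\varphi=J_{ts}e$, the factor following $u_{is}$ in (14) is the value at $X_{is}$ of the function

$$y\mapsto\rho_s\int K(w)\psi(y-h_sw)\,dw.$$

This function vanishes outside $\mathcal X_\eta$, and it tends to $b_s\psi$ in $L^2(dy)$ by continuity of translation. As $\sigma_s^2f_s$ is bounded on $\mathcal X_\eta$, replacing it by $b_s\psi$ changes (14) by $o(1)$ in mean square. Thus

$$\sqrt N\sum_s\langle q_{ts},R_s^u\rangle=\frac1{\sqrt N}\sum_{s=1}^T\sum_{i=1}^{n_s}b_s\,(J_{ts}\omega)(X_{is})\,u_{is}+o_P(1).$$

Viewed as a vector indexed by $t$, the leading term consists of $T$ independent sums of centred, square integrable, i.i.d. vectors. By the classical central limit theorem it converges to $\mathcal N(0,\Sigma)$. Now (6) follows from (13) and $\Delta/N\to\Lambda$. ∎

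### A.3 Proof of Theorem 2

By (8) and Assumption B, $\sum_t\bar\sigma_t^2\le CT$. Also, $\bar\sigma_1^2$ is a finite constant. Lemma 1(a) therefore gives

$$E\Big(\sum_{t=1}^T\|R_t\|^2+T\|R_1\|^2\Big)\le C\Big(Th^4+\frac T{nh}\Big)=C\Big(Th^4+\frac{T^2}{Nh}\Big).$$

By Lemma 1(b), Lemma 2 applies with probability tending to one. Part (a) follows from Markov's inequality.

For part (b), the condition $T/(\sqrt Nh)\to0$ gives $Nh/T\ge\sqrt N$ for large $N$, so part (a) applies. Both $Th^4=h^2\cdot Th^2$ and $T^2/(Nh)=h\,\big(T/(\sqrt Nh)\big)^2$ tend to zero. ∎
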